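# Square-Root Regret and Constraint Violation on Combinatorial Polytopes with One Linear Optimization per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial time-varying constraints when the fixed feasible set is available only through a linear optimization oracle (LOO). On general convex sets, $T^{3/4}$ is now known to be the best dimension-free regret with one call per round. We show that this barrier can be passed on all sparse combinatorial polytopes. If the vertices are $0/1$ vectors in $\mathbb R^n$ with at most $m$ ones, then one call per round gives $\tilde O(m^{3/2}\sqrt T)$ regret and constraint violation, for arbitrary Lipschitz convex losses and constraints. The dimension enters only through a factor $\sqrt{\log n}$, and no condition number of the polytope appears. When both guarantees must hold on every interval, we determine the trade-off between them: up to logarithms and powers of $m$, regret $\rho\ge\sqrt T$ goes with violation $T/\sqrt\rho$. Lower bounds show that both results are optimal in $T$ up to logarithms, and that the factor $m^{3/2}$ cannot be reduced below $m$. The factor $m$ is attained if each LOO call is replaced by one Gibbs sample.

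## 1 Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ from a compact convex set $\mathcal K\subset\mathbb R^n$ in each of $T$ rounds, and then pays $f_t(x_t)$ for a convex function $f_t$ chosen by an adversary. In *OCO with time-varying constraints*, the adversary also reveals a convex function $g_t$ after the learner has moved. Membership in $\mathcal K$ is a hard constraint, while $g_t(x)\le 0$ is a soft one. For an interval $I$ of rounds, let $\widehat{\mathcal K}_I=\{x\in\mathcal K: g_t(x)\le0\ \forall t\in I\}$. When this set is nonempty, performance on $I$ is measured by the regret and the constraint violation,

$$\mathrm{Reg}_I=\sum_{t\in I}f_t(x_t)-\min_{x\in\widehat{\mathcal K}_I}\sum_{t\in I}f_t(x),\qquad \mathrm{Viol}_I=\sum_{t\in I}g_t^+(x_t),$$

where $g_t^+=\max\{g_t,0\}$.

With one projection onto $\mathcal K$ per round, both quantities can be kept at $\tilde O(\sqrt T)$ on the entire sequence (A. Sinha & Vaze, 2024). Projections are often far more expensive than linear optimization. Garber & Kretzu (2024) therefore studied this setting in the projection-free model of Hazan & Kale (2012), where the learner reaches $\mathcal K$ through $T$ calls to a linear optimization oracle (LOO). They obtained $\tilde O(T^{3/4})$ regret and $O(T^{7/8})$ violation on every interval. On the entire sequence, the violation was later reduced to $\tilde O(T^{3/4})$ (Wang et al., 2025; Sarkar et al., 2025).

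The exponent $3/4$ cannot be improved by a dimension-free bound that holds on all convex sets, even without soft constraints (Aggarwal, 2026; M. Sinha, 2026; Weibel et al., 2026). This leaves open whether the loss is necessary on the high-dimensional sets for which one actually has a fast LOO. Many of these are convex hulls of combinatorial objects.

**Example I: routing under changing capacities.** In the first motivating example of Garber & Kretzu (2024), $\mathcal K$ is the unit flow polytope of a directed acyclic graph, and $g_t(x)$ is the largest excess of $x$ over the current edge capacities. The LOO computes a shortest path. The dimension $n$ is the number of edges, but each vertex of $\mathcal K$ has at most $m$ ones, where $m$ is the length of the longest path.

**Example II: configurations produced by a solver.** A solver returns a minimum-cost configuration of at most $m$ out of $n$ items, such as a matching, a common independent set of two matroids, or a schedule. The learner must play a mixture of valid configurations, and knows no inequality description of their convex hull.

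Two earlier approaches give $\sqrt T$ regret on such sets. Follow-the-Perturbed-Leader (Kalai & Vempala, 2005) uses one call per round, but handles only linear losses. For a nonsmooth convex loss one needs the *mean* of the perturbed leader, and estimating it afresh takes about $T$ calls per round (Hazan & Minasyan, 2020). The function $g_t^+$ is nonsmooth even when $g_t$ is linear, so this difficulty is inherent in our setting.

The closest result to ours is that of Garber & Hazan (2016). They handle Lipschitz convex losses on polytopes with one call per round, with regret proportional to $\mu\sqrt{nT}$, where $\mu$ is a condition number of the polytope. In Example I their bound is $O(m\sqrt{nT})$. For other $0/1$ polytopes $\mu$ can be exponentially large, because a vertex can lie exponentially close to a facet that does not contain it (Alon & Vu, 1997). We remove both the condition number and the polynomial dependence on $n$.

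### 1.1 Contributions (informally stated)

Here $\mathcal K$ is any polytope whose vertices are $0/1$ vectors with at most $m$ ones, all functions are $1$-Lipschitz, and $\tilde O$ hides logarithms of $n$ and $T$. The upper bounds hold with high probability against an adaptive adversary, and need only first-order access to the functions.

**I.** Without soft constraints, one LOO call per round gives $\tilde O(m^{3/2}\sqrt T)$ regret on every interval. In Example I this replaces the number of edges in the bound of Garber & Hazan by the length of a path. See Section 3.

**II.** With soft constraints, one call per round gives $\tilde O(m^{3/2}\sqrt T)$ regret and violation on the entire sequence. See Section 4.

**III.** Ignoring powers of $m$, for each $\rho\in[\sqrt T,T]$ we obtain $\tilde O(\rho)$ regret and $\tilde O(T/\sqrt\rho)$ violation on every interval. This includes the pairs $(T^{1/2},T^{3/4})$, $(T^{2/3},T^{2/3})$ and $(T^{3/4},T^{5/8})$, compared with $(T^{3/4},T^{7/8})$ in Garber & Kretzu (2024). See Section 4.

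**IV.** Every algorithm that plays convex combinations of at most $T$ vertices in total has $\Omega(m\sqrt T)$ regret and violation in the worst case, for $m\le\sqrt T$. The dependence on $T$ and $\rho$ in III is also optimal up to logarithms. See Section 5.

A factor $\sqrt m$ separates II from IV, and we do not close this gap for the LOO. We do close it when one can draw a vertex from a Gibbs distribution in each round. Our LOO bounds improve on the general $T^{3/4}$ bound once $T$ exceeds roughly $m^4$. The algorithms store all vertices they have seen, so round $t$ takes $\tilde O(n+mt)$ operations besides the oracle call.

## 2 Preliminaries

### 2.1 Assumptions and notation

Throughout, $\mathcal K$ is a polytope with vertex set $\mathcal V$, and $\|v\|\le R$ for all $v\in\mathcal V$, where $\|\cdot\|$ is the Euclidean norm. We call $\mathcal K$ *combinatorial of weight $m$* if its vertices are nonnegative integer vectors with $\|v\|_1\le m$ and at least one of the following holds:

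- (a) $\mathcal V\subseteq\{0,1\}^n$;
- (b) $\mathcal K=\{x\ge0: Ax=b\}$ for some $A$ and $b$, which the learner need not know.

In case (a) we take $R=\sqrt m$. Every $0/1$ polytope of diameter $D$ has weight at most $D^2$ after reflecting coordinates so that one vertex is the origin. Case (b) includes transportation polytopes with integer demands.

After playing $x_t$, the learner observes the value $g_t(x_t)$ and subgradients $\nabla f_t\in\partial f_t(x_t)$ and $\nabla g_t^+\in\partial g_t^+(x_t)$. We assume that $f_t$ is $G_f$-Lipschitz, that $g_t$ is $G_g$-Lipschitz, and that these constants also bound the observed subgradients. The functions of round $t$ may depend on the whole past, including $x_t$. For every $x\in\mathcal K$ with $g_t(x)\le0$, convexity gives

$$g_t^+(x_t)\le(\nabla g_t^+)^\top(x_t-x)\le 2RG_g. \tag{1}$$

We fix $T\ge2$ and a failure probability $\delta\in(0,1)$, and set

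$$\ell=\lceil\log_2(2T/\delta)\rceil,\qquad \beta=10\ell^2,\qquad \Lambda=40\ell^3.$$

We write $(a,b]=\{a+1,\dots,b\}$, $[T]=(0,T]$ and $y_+=\max\{y,0\}$. An interval $I=(s,s+d]$ is *dyadic* if $d$ is a power of two that divides $s$. Its *predecessor* is $I^-=(s-d,s]$. There are fewer than $2T$ dyadic intervals in $[T]$, and their lengths lie in $\{2^0,\dots,2^{\ell-1}\}$. Every interval in $[T]$ is a disjoint union of at most $2\ell$ of them.

### 2.2 Stable perturbations via linear optimization

We need a random perturbation under which no vertex is much more likely to come close to winning than to win.

**Definition 2.1.** Let $\Gamma\ge1$. An integrable random function $\xi:\mathcal V\to\mathbb R$ is a *$\Gamma$-stable perturbation* if, for every $F:\mathcal V\to\mathbb R$ and every $v\in\mathcal V$:

1. $F+\xi$ almost surely has a unique maximizer;
2. $\Pr\big(F(v)+\xi(v)\ge\max(F+\xi)-1\big)\le 3\Pr\big(v\text{ maximizes }F+\xi\big)$;
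3. $\mathbb E\,[\max\xi-\xi(v)]\le\Gamma$.

The second property is related to the isolation lemma (Mulmuley et al., 1987). We prove it by translating exponential noise, as Kalai & Vempala (2005) do. Translations that favor one given solution are also used in private optimization (Neel et al., 2019).

**Lemma 2.2.**

*(i) Suppose $\mathcal K$ is combinatorial of weight $m\ge1$, and let $E_0,\dots,E_n$ be independent exponential variables of mean one. Then*

$$\xi(v)=(2m+1)\sum_{i=1}^n(E_i-E_0)\,v(i)$$

*is $\Gamma$-stable with $\Gamma=3m^2(1+\ln n)$. For linear $F$, one LOO call finds the maximizer of $F+\xi$.*

*(ii) For any polytope, independent standard Gumbel variables $(\xi(v))_{v\in\mathcal V}$ are $\Gamma$-stable with $\Gamma=1+\ln|\mathcal V|$. The maximizer of $F+\xi$ has the Gibbs distribution, proportional to $\exp F(v)$.*

*Proof.* (i) For $u\ne v$, the difference $\xi(u)-\xi(v)$ is a nonzero linear form in $E=(E_0,\dots,E_n)$, so ties have probability zero. Moreover, $\mathbb E\,\xi(v)=0$ and

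$$\mathbb E\max\xi\le(2m+1)\,m\;\mathbb E\max_{1\le i\le n}E_i\le3m^2(1+\ln n).$$

For the second property, fix $v$ and define $d\in\mathbb R_+^{n+1}$ as follows. Put $d_0=1$. For $i\ge1$, put $d_i=2v(i)$ in case (a) and $d_i=\mathbf 1\{v(i)>0\}$ in case (b). Then $\|d\|_1\le2m+1$. Adding $d/(2m+1)$ to $E$ changes $\xi(u)$ by $\Delta(u)=\sum_{i\ge1}(d_i-1)u(i)$.

In case (a), $\Delta(u)=\|v\|_1-\|u-v\|_1$. In case (b), $\Delta(u)=-\sum_{i:v(i)=0}u(i)$. In that case the columns of $A$ on the support of $v$ are linearly independent, so every other vertex has a positive integer entry outside this support. In both cases, $\Delta(u)\le\Delta(v)-1$ for all vertices $u\ne v$.

The translation therefore maps every outcome in which $v$ is within $1$ of the maximum to an outcome in which $v$ is a maximizer. It maps $\mathbb R_+^{n+1}$ into itself and multiplies the density by at least $\exp(-1)>1/3$. This proves the second property.

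(ii) Ties again have probability zero. The law of the maximizer and the identity $\mathbb E[\max\xi-\xi(v)]=\ln|\mathcal V|$ are standard facts about Gumbel variables. A vertex $v$ is within $1$ of the maximum exactly when it is a maximizer after $F(v)$ is raised by $1$. Raising $F(v)$ by $1$ multiplies the Gibbs probability of $v$ by at most $\exp(1)<3$. ∎

From now on we fix a $\Gamma$-stable perturbation. An *oracle call* means one LOO call in case (i), and one Gibbs sample in case (ii). A sampler with total variation error $\delta/T$ per call adds at most $\delta$ to the failure probability. We assume $\Gamma\le T$, since otherwise the $\sqrt{\Gamma T}$ bounds below hold for any feasible play.

## 3 Perturbed-Leader-based Algorithm with Adaptive Regret Guarantees

Algorithm 1 receives linear losses $c_t$, which may be chosen after seeing $x_t$. In each round it draws one perturbed leader and adds it to a pool. It then plays a weighted average of the pool.

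The weights follow the Prod update (Cesa-Bianchi et al., 2007), with an additive term in the spirit of fixed share (Herbster & Warmuth, 1998). The leader is computed on a random dyadic window, using the interval structure of Daniely et al. (2015). Running an experts algorithm over past leaders appears in Gofer et al. (2013) and Hazan & Koren (2016), in other settings and with other guarantees.

> **Algorithm 1: Reweighted Perturbed Leaders**
>
> Obtain a vertex $v_0$ with one oracle call, and set $w_1(0)=1$.
>
> For $t=1,\dots,T$:
>
> 1. Play $x_t=\sum_{i<t}w_t(i)v_i\big/\sum_{i<t}w_t(i)$ and receive $c_t$.
> 2. For each $i<t$, set $w_{t+1}(i)=w_t(i)\big(1+c_t^\top(x_t-v_i)\big)+1$. If $t=T$, stop.
> 3. Draw $j$ uniformly from $\{0,\dots,\ell-1\}$, and let $a$ be the largest multiple of $2^j$ smaller than $t$.
> 4. With a fresh perturbation $\xi$ and one oracle call, obtain $v_t=\arg\min_{v\in\mathcal V}\big\{\sum_{\tau\in(a,t]}c_\tau^\top v-\beta\xi(v)\big\}$.
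> 5. Set $w_{t+1}(t)=1$.

For an interval $I$, define

$$r_I(x)=\sum_{t\in I}c_t^\top(x_t-x),\qquad Q_I=R^2\sum_{t\in I}\|c_t\|^2 .$$

**Theorem 3.1.** *Suppose $\|c_t\|\le1/(4R)$ for all $t$. Algorithm 1 plays points of $\mathcal K$ and makes $T$ oracle calls. With probability at least $1-\delta$, simultaneously for all intervals $I\subseteq[T]$ and all $x\in\mathcal K$,*

$$r_I(x)\le\Lambda\,(\Gamma+Q_I).$$

For convex losses, take $c_t=\frac{1}{4RG_f}\sqrt{\Gamma/T}\,\nabla f_t$. Then $Q_I\le\Gamma/16$, and convexity gives, on every interval,

$$\sum_{t\in I}f_t(x_t)-\min_{x\in\mathcal K}\sum_{t\in I}f_t(x)\le5\Lambda RG_f\sqrt{\Gamma T}.$$

With the LOO of a $0/1$ polytope of weight $m$, this is $O\big(G_f\,m^{3/2}\sqrt{T\log(2n)}\,\ell^3\big)$. With a Gibbs sampler it is $O\big(G_fR\sqrt{T\log(2|\mathcal V|)}\,\ell^3\big)$ on any polytope.

The difficulty is that the distribution of the perturbed leader may change long before the pool has enough samples to estimate its mean. Our proof shows that these changes pay for themselves. Going backward in time, we keep the current leader until it trails by more than $\beta$, and then switch to the leader of that earlier moment. Each switch improves the comparison by $\beta$, and this gain offsets the cost of learning a new distribution from few samples.

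We use two lemmas. The first bounds the regret against vertices that are already in the pool.

**Lemma 3.2.** *All weights are at least $1$. For every interval $I=(a,b]\subseteq[T]$ and every $i\le a$,*

$$r_I(v_i)\le2\ell+4Q_I .$$

*Proof.* Inductively, $x_t\in\mathcal K$, so $|c_t^\top(x_t-v_i)|\le2R\|c_t\|\le1/2$ and the updated weights are at least $1$.

By the choice of $x_t$, we have $\sum_{i<t}w_t(i)\,c_t^\top(x_t-v_i)=0$. The total weight thus grows by at most $t+1$ in round $t$, and never exceeds $(T+1)(T+2)/2\le(2T)^2\le\exp(2\ell)$. On the other hand,

$$w_{b+1}(i)\ge\prod_{t\in I}\big(1+c_t^\top(x_t-v_i)\big).$$

Taking logarithms and using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $2\ell\ge r_I(v_i)-4Q_I$. ∎

Let $p_t$ be the conditional law of $v_t$ given the history up to and including $c_t$. The second lemma passes from the pool to these distributions. It is a sequential form of the PAC-Bayesian margin bound (Langford & Shawe-Taylor, 2002; McAllester, 2003). Since it holds for all affine functions at once, it applies to losses chosen after the samples have been seen.

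**Lemma 3.3.** *With probability at least $1-\delta$, the following holds for every dyadic interval $J\subseteq[T-1]$ and every affine function $h(v)=q^\top v+q_0$. If $h(v_t)\le0$ for all $t\in J$, then*

$$\sum_{t\in J}\sum_{v\in\mathcal V}p_t(v)\,h(v)_+^2\le40\,\ell^2R^2\|q\|^2 .$$

*Proof.* Put $\tilde v=(v/R,1)$, so that $1\le\|\tilde v\|^2\le2$. For $z\in\mathbb R^{n+1}$, define

$$H_z=\{v\in\mathcal V: z^\top\tilde v>2\sqrt\ell\},\qquad X_J(z)=\sum_{t\in J}\Big(\tfrac12p_t(H_z)-\mathbf 1\{v_t\in H_z\}\Big).$$

Fix $z$ and write $p=p_t(H_z)$. The exponential of the $t$-th summand has conditional expectation $\exp(p/2)\big(1-(1-\exp(-1))p\big)\le1$. Hence $\mathbb E\exp X_J(z)\le1$.

Let $Z$ be an independent standard Gaussian vector in $\mathbb R^{n+1}$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\mathbb E_Z\exp X_J(Z)\le2T/\delta$ for all dyadic $J\subseteq[T-1]$. We work on this event. The relative entropy of the law of $z+Z$ with respect to that of $Z$ is $\|z\|^2/2$, so the Donsker–Varadhan inequality gives

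$$\mathbb E_Z\,X_J(z+Z)\le\tfrac12\|z\|^2+\ell\qquad\text{for all }z\in\mathbb R^{n+1}. \tag{2}$$

Now let $h$ be as in the statement. We may assume that $h$ is positive at some vertex. Then $q\ne0$, and we rescale $h$ so that $R\|q\|=1$. Since $h$ takes both a positive and a nonpositive value on $\mathcal V$, we have $|q_0|\le1$. Thus $h(v)=\theta^\top\tilde v\le2$ on $\mathcal V$, where $\theta=(Rq,q_0)$ satisfies $\|\theta\|^2\le2$.

Fix $\gamma\in(0,2]$ and take $z=2\sqrt\ell\,\theta/\gamma$. The variable $Z^\top\tilde v$ is a centered Gaussian with variance in $[1,2]$. Therefore:

- if $h(v)\le0$, then $\Pr_Z(v\in H_{z+Z})\le\exp(-\ell)\le1/T$;
- if $h(v)\ge\gamma$, then $\Pr_Z(v\in H_{z+Z})\ge1/2$.

Substituting in (2) yields $\frac14\sum_{t\in J}p_t(h\ge\gamma)-1\le4\ell/\gamma^2+\ell$. Since $\gamma\le2$, this implies

$$\sum_{t\in J}p_t(h\ge\gamma)\le 48\ell/\gamma^2 .$$

The same sum is also at most $T$. Splitting the integral at $\gamma=2/\sqrt T$, we conclude that

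$$\sum_{t\in J}\sum_vp_t(v)h(v)_+^2=\int_0^22\gamma\sum_{t\in J}p_t(h\ge\gamma)\,d\gamma\le4+48\,\ell\ln T\le40\ell^2 .\qquad∎$$

*Proof of Theorem 3.1.* Feasibility follows from Lemma 3.2, and the oracle calls are those producing $v_0,\dots,v_{T-1}$. Fix a run of the algorithm in which the conclusion of Lemma 3.3 holds. From here on, all $c_t,x_t,v_t,p_t$ are fixed.

**Step 1: regret against recent sampling distributions.** For a dyadic interval $I$ with $I^-\cup I\subseteq[T]$, let

$$h_I(v)=r_I(v)-2\ell-4Q_I .$$

By Lemma 3.2, $h_I(v_t)\le0$ for all $t\in I^-$. The gradient of $h_I$ is $-\sum_{t\in I}c_t$, and $R^2\|\sum_{t\in I}c_t\|^2\le|I|\,Q_I$ by Cauchy–Schwarz. Lemma 3.3 with $J=I^-$ gives

$$\frac1{|I|}\sum_{t\in I^-}\sum_{v\in\mathcal V}p_t(v)\,h_I(v)_+^2\le40\ell^2Q_I. \tag{3}$$

**Step 2: near-leaders.** Fix a dyadic interval $U=(a_0,b_0]\subseteq[T]$. Let $\xi$ be a new copy of the perturbation, used only in the analysis. For $a_0\le t\le b_0$, define

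$$F_t(v)=r_{(a_0,t]}(v),\qquad M_t=\max_{v\in\mathcal V}\{F_t(v)+\beta\xi(v)\}.$$

Call $v$ a *near-leader at time $t$* if $F_t(v)+\beta\xi(v)\ge M_t-\beta$.

Let $t\in U$ with $t<T$. With probability at least $1/\ell$, line 3 of the algorithm chooses $a=a_0$. In that case $v_t$ is distributed as the maximizer of $F_t+\beta\xi$, because $F_t(v)$ differs from $-\sum_{\tau\in(a_0,t]}c_\tau^\top v$ by a constant. Applying Definition 2.1 to $F_t/\beta$, we obtain

$$\Pr\nolimits_\xi(v\text{ is a near-leader at time }t)\le3\ell\,p_t(v). \tag{4}$$

**Step 3: a backward partition.** For each value of $\xi$, we partition $U$ into *segments*. Start with $b=b_0$, and let $u$ attain $M_b$. Let $a$ be the last time with $a_0<a<b$ at which $u$ is not a near-leader, or let $a=a_0$ if there is no such time. Declare $S=(a,b]$ a segment and put $u_S=u$. If $a>a_0$, repeat with $b=a$.

By construction, $u_S$ is a near-leader at every time in $S$, and

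$$M_b=F_a(u_S)+\beta\xi(u_S)+r_S(u_S)\le M_a+r_S(u_S)-\beta\,\mathbf 1\{a>a_0\}.$$

Exactly one segment has $a=a_0$. Summing over the segments gives

$$M_{b_0}\le M_{a_0}+\beta+\sum_S\big(r_S(u_S)-\beta\big). \tag{5}$$

**Step 4: cutting a segment into dyadic pieces.** Fix a segment $S=(a,b]$. Its *pieces* are the inclusion-maximal dyadic intervals $I$ with $I^-\cup I\subseteq S$. Every singleton in $(a+1,b]$ satisfies this inclusion, and no interval containing $a+1$ does. The pieces therefore partition $(a+1,b]$.

If $(s,s+d]$ is a piece, then its dyadic parent fails the inclusion. The parent has the form $(s',s'+2d]$ with $s'\in\{s-d,s\}$, so either $s'-2d<a$ or $s'+2d>b$. Together with the inclusion for the piece itself, this gives

$$a+d\le s<a+3d\qquad\text{or}\qquad b-2d<s\le b-d .$$

Since $d$ divides $s$, there are at most three pieces of each length, and at most $3\ell$ pieces in all.

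The inequality $y\le\ell+y_+^2/(4\ell)$, applied to $y=h_I(u_S)$, shows that each piece satisfies

$$r_I(u_S)\le3\ell+4Q_I+\frac{h_I(u_S)_+^2}{4\ell}.$$

Round $a+1$ contributes at most $1/2$ to $r_S(u_S)$. Since $1/2+9\ell^2\le\beta$, we get

$$r_S(u_S)-\beta\le4Q_S+\frac1{4\ell}\sum_{I\text{ piece of }S}h_I(u_S)_+^2. \tag{6}$$

**Step 5: averaging over the perturbation.** Let $\mathcal D$ be the set of dyadic intervals $I$ with $I^-\cup I\subseteq U$. Each $I\in\mathcal D$ is a piece of at most one segment $S$, and then $u_S$ is a near-leader throughout $I^-$. Hence

$$\sum_S\ \sum_{I\text{ piece of }S}h_I(u_S)_+^2\le\sum_{I\in\mathcal D}\sum_{v\in\mathcal V}h_I(v)_+^2\;\frac1{|I|}\sum_{t\in I^-}\mathbf 1\{v\text{ is a near-leader at time }t\}.$$

On the right, only the indicators depend on $\xi$. By (4) and (3), the expectation of the right side is at most

$$120\ell^3\sum_{I\in\mathcal D}Q_I\le120\ell^4Q_U,$$

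because each round lies in at most $\ell$ members of $\mathcal D$. Combining this with (5) and (6),

$$\mathbb E_\xi[M_{b_0}-M_{a_0}]\le\beta+4Q_U+30\ell^3Q_U .$$

For every vertex $v$ we have $M_{b_0}\ge r_U(v)+\beta\xi(v)$, while $M_{a_0}=\beta\max\xi$. The third property in Definition 2.1 now gives

$$r_U(v)\le\beta(\Gamma+1)+34\ell^3Q_U\le20\ell^2\Gamma+34\ell^3Q_U .$$

Since $r_U$ is affine, this bound extends to all of $\mathcal K$. Writing an arbitrary interval as a disjoint union of at most $2\ell$ dyadic intervals and summing completes the proof. ∎

## 4 Penalty-based Algorithms for Time-Varying Constraints

Theorem 3.1 has the same form as the usual interval bound for projected gradient descent. We can therefore handle soft constraints by choosing the vectors $c_t$ appropriately, with no further oracle calls.

For guarantees on the entire sequence, we let the relative weight of the constraints grow exponentially with the accumulated violation. This idea is due to A. Sinha & Vaze (2024), and Algorithm 2 implements it in phases.

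> **Algorithm 2: Doubling Penalty Method**
>
> Set $\eta=\frac1{8R}\sqrt{\Gamma/T}$ and $B=9\Lambda R\sqrt{\Gamma T}$. Start Algorithm 1, and begin phase $k=0$.
>
> For $t=1,\dots,T$:
>
> 1. Play the point $x_t$ of Algorithm 1.
> 2. Pass it the vector $c_t=\eta\big(2^{-k}\nabla f_t/G_f+\nabla g_t^+/G_g\big)$.
> 3. If the violation accumulated in phase $k$ is at least $3BG_g$, begin phase $k+1$ in the next round.

**Theorem 4.1.** *Algorithm 2 makes $T$ oracle calls. With probability at least $1-\delta$, if $\widehat{\mathcal K}_{[T]}\ne\emptyset$ then*

$$\mathrm{Reg}_{[T]}\le9\Lambda RG_f\sqrt{\Gamma T},\qquad \mathrm{Viol}_{[T]}\le72\,\ell\Lambda RG_g\sqrt{\Gamma T}.$$

On a $0/1$ polytope of weight $m$, the factor $R\sqrt{\Gamma T}$ is $\tilde O(m^{3/2}\sqrt T)$ with an LOO. With a Gibbs sampler it is $\tilde O(m\sqrt T)$, since $|\mathcal V|\le(n+1)^m$.

*Proof.* We have $\|c_t\|\le2\eta\le1/(4R)$ and $Q_{[T]}\le\Gamma/16$. We work on the event of Theorem 3.1. Fix $x\in\widehat{\mathcal K}_{[T]}$. Let $I_0,\dots,I_\kappa$ be the phases, and put $\Delta_k=\sum_{t\in I_k}(f_t(x_t)-f_t(x))$. By convexity, (1) and Theorem 3.1,

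$$\frac{2^{-k}\Delta_k}{G_f}+\frac{\mathrm{Viol}_{I_k}}{G_g}\le\frac{17\Lambda\Gamma}{16\eta}\le B .$$

For $k<\kappa$ we have $\mathrm{Viol}_{I_k}\ge3BG_g$, so $\Delta_k\le-2^{k+1}BG_f$. For the last phase, $\Delta_\kappa\le2^\kappa BG_f$. Therefore

$$-2RG_fT\le\sum_{k=0}^\kappa\Delta_k\le(2-2^\kappa)BG_f\le BG_f .$$

This proves the regret bound. It also gives $2^\kappa\le2+2RT/B\le2T$, so there are at most $\ell+1\le2\ell$ phases. By (1), the violation in one phase is at most $3BG_g+2RG_g\le4BG_g$. The total is thus at most $8\ell BG_g$. ∎

This proof uses negative regret in early phases to pay for later ones, which is not possible on an arbitrary interval. For interval guarantees we use a quadratic penalty, in the spirit of Yuan & Lamperski (2018).

**Theorem 4.2.** *Let $\rho\in[\sqrt{\Gamma T},T]$, and run Algorithm 1 with*

$$c_t=\eta\nabla f_t+\lambda\gamma_t\nabla g_t^+,\qquad \gamma_t=\min\{g_t^+(x_t),2RG_g\},\qquad \eta=\frac{\Gamma}{8RG_f\rho},\qquad\lambda=\frac1{4\Lambda R^2G_g^2}.$$

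*This takes $T$ oracle calls. With probability at least $1-\delta$, every interval $I$ with $\widehat{\mathcal K}_I\neq\emptyset$ satisfies*

$$\mathrm{Reg}_I\le9\Lambda RG_f\,\rho,\qquad\mathrm{Viol}_I\le3\Lambda RG_g\,T\sqrt{\Gamma/\rho}.$$

The theorem does not require any point to satisfy all $T$ constraints.

*Proof.* Since $\rho\ge\Gamma$, we have $\|c_t\|\le\frac1{8R}+\frac1{2\Lambda R}\le\frac1{4R}$. We work on the event of Theorem 3.1. Fix $I$ and $x\in\widehat{\mathcal K}_I$. For $t\in I$, inequality (1) shows that $\gamma_t=g_t^+(x_t)$, and that

$$c_t^\top(x_t-x)\ge\eta\big(f_t(x_t)-f_t(x)\big)+\lambda\gamma_t^2 .$$

By the choice of $\lambda$,

$$\Lambda R^2\|c_t\|^2\le2\Lambda\eta^2R^2G_f^2+\tfrac\lambda2\gamma_t^2 .$$

Also, $2\eta^2R^2G_f^2T=\Gamma^2T/(32\rho^2)\le\Gamma/32$. Theorem 3.1 therefore gives

$$\eta\sum_{t\in I}\big(f_t(x_t)-f_t(x)\big)+\frac\lambda2\sum_{t\in I}\gamma_t^2\le\frac{33}{32}\Lambda\Gamma. \tag{7}$$

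Dropping the second sum proves the regret bound.

The first term in (7) is at least $-2\eta RG_fT=-\Gamma T/(4\rho)$. Since $\rho\le T$ and $\Lambda\ge40$, it follows that $\frac\lambda2\sum_{t\in I}\gamma_t^2\le\frac98\Lambda\Gamma T/\rho$. Equivalently,

$$\sum_{t\in I}\gamma_t^2\le9\Lambda^2R^2G_g^2\,\Gamma T/\rho .$$

Cauchy–Schwarz gives the violation bound. ∎

## 5 Lower Bounds

We say that an algorithm has *vertex budget $T$* if it acquires at most $T$ vertices during the game, and each of its plays lies in the convex hull of the vertices acquired so far. It may be randomized, may know $\mathcal K$, may choose the vertices and their timing freely, and may observe $f_t$ and $g_t$ in full after round $t$. All algorithms in this paper have vertex budget $T$.

So does every algorithm that sees $\mathcal K$ only through at most $T$ LOO calls and is almost surely feasible on all $0/1$ polytopes of weight $m$. To see this, let the oracle break ties by a fixed order on $\{0,1\}^n$. As long as its answers lie in a subset $S\subseteq\mathcal V$, the run on $\mathcal K$ coincides with the run on $\mathrm{conv}(S)$, so the plays lie in $\mathrm{conv}(S)$ almost surely. There are finitely many subsets, and the claim follows.

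The class does not include methods that use an explicit description of $\mathcal K$ to average over all its vertices, such as the path kernels of Takimoto & Warmuth (2003).

Both lower bounds use the flow polytope of a graph with $m$ consecutive *layers*, each consisting of $8T$ parallel edges. This is a $0/1$ polytope of weight $m$ in dimension $n=8mT$. Write $x^{(i)}$ for the restriction of a flow $x$ to layer $i$, and $\bar u$ for the uniform distribution on the $8T$ edges of a layer. All functions below are convex and $1$-Lipschitz, and are drawn before the game starts.

**Theorem 5.1.** *Let $m$ be even with $2\le m\le\sqrt T$. There is a distribution over sequences with $\widehat{\mathcal K}_{[T]}\ne\emptyset$ on which every algorithm with vertex budget $T$ satisfies*

$$\mathbb E\,\mathrm{Reg}_{[T]}=\mathbb E\,\mathrm{Viol}_{[T]}\ge m\sqrt T/50 .$$

**Theorem 5.2.** *Let $m=2$ and $1\le\rho\le T/9$. There is a distribution over sequences with $\widehat{\mathcal K}_{[T]}\ne\emptyset$ such that the following holds. If an algorithm with vertex budget $T$ has $\mathbb E\,\mathrm{Reg}_I\le\rho$ for every interval $I$, then*

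$$\mathbb E\,\mathrm{Viol}_{[T]}\ge\frac{T}{60\sqrt\rho}.$$

Theorem 5.1 matches the Gibbs-sampler version of Theorem 4.1 up to logarithms. At $m\approx\sqrt T$ it gives $\Omega(RT^{3/4})$, the rate known for general sets. Theorem 5.2 matches Theorem 4.2 in $T$ and $\rho$. In particular, the two $\sqrt T$ bounds of Theorem 4.1 cannot hold together on every interval.

In both proofs, the first rounds are divided into $b$ *phases* of equal length, and any remaining rounds have $f_t=g_t=0$. Each phase has a *key*: an edge drawn uniformly from a prescribed layer, independently of the other keys. Functions in earlier phases do not depend on it. Let $y_t$ denote the flow that $x_t$ sends through the key of the current phase.

Call a phase *good* if no vertex acquired before its first play uses its key, and at most $2T/b$ vertices are acquired between its first and last plays. The following lemma applies the classical sparsity bound for Frank–Wolfe methods (Jaggi, 2013) separately in each phase.

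**Lemma 5.3.** *The expected number of good phases is at least $3b/8$. For every round $t$ of a good phase and every layer $i$,*

$$\|x_t^{(i)}-\bar u\|\ge\Big(y_t-\frac18\Big)\sqrt{\frac b{2T}} .$$

*Proof.* The vertices acquired before the first play of a phase are independent of its key, and they use at most $T$ of the $8T$ edges of its layer. The first condition thus fails with probability at most $1/8$. By the budget, the second condition fails in at most $b/2$ phases. This proves the first claim.

For the second claim we may assume $y_t>1/8$. Write $x_t$ as a convex combination of acquired paths. The paths through the key have total weight $y_t$, and in a good phase there are at most $\min\{T,2T/b\}$ of them. Consider the edges that these paths use in layer $i$. They carry mass at least $y_t$ under $x_t^{(i)}$, and at most $1/8$ under $\bar u$. There are at most $2T/b$ such edges, so Cauchy–Schwarz gives the claim. ∎

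*Proof of Theorem 5.1.* Use $b=m/2$ phases of length $\lfloor T/b\rfloor\ge T/(2b)$, and draw the key $k_j$ of phase $j$ from layer $j$. Throughout phase $j$, set

$$f_t(x)=g_t(x)=\max\Big\{1-x(k_j),\ \Big(\sum_{i=b+1}^m\|x^{(i)}-\bar u\|^2\Big)^{1/2}\Big\}.$$

These functions are nonnegative. They all vanish at the flow that follows the keys in the first $b$ layers and is uniform in the others. Hence $\widehat{\mathcal K}_{[T]}\neq\emptyset$, and the regret equals the violation.

Consider a round of a good phase. If $y_t\le1/2$, then $f_t(x_t)\ge1/2$. Otherwise, Lemma 5.3 gives $f_t(x_t)\ge\sqrt b\cdot\frac38\sqrt{b/(2T)}$. In both cases $f_t(x_t)\ge b/(4\sqrt T)$. The expected total is therefore at least

$$\frac{3b}8\cdot\frac T{2b}\cdot\frac b{4\sqrt T}=\frac{3m\sqrt T}{128}\ge\frac{m\sqrt T}{50}.\qquad∎$$

*Proof of Theorem 5.2.* Use $b=\lfloor T/\tau\rfloor$ phases of length $\tau=\lceil8\rho\rceil\le9\rho$, so that $b\tau\ge T/2$. Draw every key $k_j$ from the first layer. Throughout phase $j$, set

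$$f_t(x)=1-x(k_j),\qquad g_t(x)=\|x^{(2)}-\bar u\| .$$

The flow that uses $k_j$ and is uniform in the second layer satisfies all constraints and has zero loss in phase $j$. The regret on that phase is thus the sum of $1-y_t$ over its rounds. By assumption, this sum has expectation at most $\rho\le\tau/8$.

Write $y_t-\frac18=\frac78-(1-y_t)$, and sum the inequality of Lemma 5.3 over the rounds of all good phases. Since $1-y_t\ge0$ in every phase, we obtain

$$\mathbb E\,\mathrm{Viol}_{[T]}\ge\sqrt{\frac b{2T}}\Big(\frac78\cdot\frac{3b}8\,\tau-\frac{b\tau}8\Big)=\sqrt{\frac b{2T}}\cdot\frac{13\,b\tau}{64}\ge\frac1{6\sqrt\rho}\cdot\frac{13T}{128}\ge\frac T{60\sqrt\rho}.\qquad∎$$
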